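\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title[A short proof for the asymmetric Hat Game]
{A Short Proof for Ebert's Asymmetric Three Person Three Color Hat Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Three players receive hats whose colors are drawn independently from three
colors with probabilities $p\ge q\ge r>0$. Each player sees the other two hats
and either names a color or passes. The team wins when somebody names a color
and everybody who does so names the color of their own hat. Van Uem determined
the optimal winning probability by an exhaustive computer search. We give a
short proof of his theorem, for all such $p,q,r$, that needs no computer and no
enumeration. We cut the set of winning configurations into three slices and
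bound their weights with two elementary inequalities. When $p>q>r$ and
$(1-p)^2\ne 2pr$, the same argument identifies the winning set of every optimal
strategy.
\end{abstract}

\maketitle

\section{Introduction}

The hat game with passes comes from Ebert's thesis~\cite{TE}; Buhler~\cite{JB}
gives a popular account. The players agree on a strategy in advance. Each then
receives a random hat and sees all the other hats. At the same moment, every
player guesses the color of their own hat or passes. The team wins if there is
a correct guess and no wrong one. In this paper there are three players, and the
hats are independent, with colors $0,1,2$ of known probabilities
$p\ge q\ge r>0$.

Most earlier work concerns equally likely colors. With two colors and $2^k-1$
players, Hamming codes give optimal strategies~\cite{EMV}. Lenstra and
Seroussi~\cite{HL} describe strategies by covering codes for two colors, and by
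strong coverings for more colors. The game with three players and three equally
likely colors was solved by Guo et al.~\cite{GU} and by
Krzywkowski~\cite{MKR}, and Tantipongpipat~\cite{TA} solved it for three players
and any larger number of colors. The problem is then to count points in a cube,
each of which must be alone on some axis-parallel line. F\"uredi, Keszegh and
Manuel~\cite{FKM} study this counting problem for boxes. Two devices used below
also occur in their argument: inspecting the three axes through one point, and
assigning a point to a line on which it is alone.

The asymmetric game was solved by van Uem~\cite{TU}. With
\[
s=q+r=1-p,\qquad \delta=s^2-2pr,
\]
his main theorem says that the optimal winning probability is
\[
2ps+p^3+q\max(\delta,0)+(p-q)\max(\delta-p^2,0).
\]
His proof, the only earlier one known to us, generates by computer the possible
losing sets among the $2^{27}$ sets of configurations. It then discards almost
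all of them by an automated dominance test. The theorem and the three optimal
strategies are his. Our contribution is a proof of the upper bound that can be
checked by hand. It quotes no result from the literature.

Section~2 states the one property of winning sets that we need. Section~3 proves
van Uem's theorem and then treats the strategies and their uniqueness. Section~4
specializes to equal probabilities.

\section{Adequate sets}

A randomized strategy is a mixture of deterministic ones, so we consider only
deterministic strategies. A \emph{configuration} is a word in $\{0,1,2\}^3$
listing the hats of players $1,2,3$. A \emph{line} consists of three
configurations that differ in one fixed position only. Fix a strategy, let $W$
be its set of winning configurations, and let $P(W)$ be the probability of $W$.

The following fact is well known. It says that the losing configurations form a
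strong covering~\cite{HL}, called an adequate set in~\cite{TU}.

\begin{lemma}\label{lem:line}
Every configuration in $W$ is the only element of $W$ on at least one of the
three lines through it.
\end{lemma}

\begin{proof}
Some player guesses correctly. If only that player's hat is changed, the guess
stays the same and becomes wrong.
\end{proof}

\begin{definition}
For $x\in\{0,1,2\}$, the \emph{slice} $A_x$ is the set $\{jk: xjk\in W\}$. We
regard $jk$ as the cell in row $j$ and column $k$ of a $3\times3$ grid. A cell
of $A_x$ is \emph{private} if it belongs to no other slice.
\end{definition}

In these terms Lemma~\ref{lem:line} reads:
\begin{equation}\tag{$*$}\label{rule}
\parbox{0.8\textwidth}{\emph{A cell of $A_x$ that is not private is the only
cell of $A_x$ in its row, or the only cell of $A_x$ in its column.}}
\end{equation}

\section{The asymmetric game with three players and three colors}

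Put $w_0=p$, $w_1=q$, $w_2=r$. We keep the names used in~\cite{TU} for the three
candidate values:
\begin{equation}\label{eq:psi}
\begin{aligned}
\Psi_4&=2ps+p^3&&=p(p^2-2p+2),\\
\Psi_2&=2ps+p^3+q\delta&&=1+p^2r+2pr^2+p^2-p-r,\\
\Psi_3&=2ps+qp^2+p\delta&&=3p(1-p-pr).
\end{aligned}
\end{equation}
The last column follows by substituting $q=s-r$ and $s=1-p$. Let
$V=\max(\Psi_2,\Psi_3,\Psi_4)$.

\subsection{Optimal winning probabilities}

Our aim is to prove $P(W)\le V$. We first dispose of one special situation.

\begin{lemma}\label{lem:six}
If all six configurations with exactly two zeros are in $W$, then $P(W)<V$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:line} three times. First, $000$ loses. Next, fix
$i,j,k\in\{1,2\}$. If $ij0$ and $i0k$ both won, then $i00$ would be alone on none
of its lines. If $ij0$ and $ijk$ both won, then $ij0$ would be alone on none of
its lines, because $0j0$ and $i00$ win. By symmetry, at most one of
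$ij0,\,i0k,\,0jk,\,ijk$ wins. Writing $f$ for the indicator of $W$, we get
\begin{align*}
P(W)&=3p^2s+\sum_{i,j,k\in\{1,2\}}w_iw_jw_k
\Bigl[\frac ps\bigl(f(ij0)+f(i0k)+f(0jk)\bigr)+f(ijk)\Bigr]\\
&\le 3p^2s+s^2\max(p,s).
\end{align*}
If $p\ge s$, then $\Psi_4$ exceeds this bound by $p(p^2-ps+s^2)>0$. If $p<s$,
then, since $3r<2s$ and $s\le 2p$, the value $\Psi_3$ exceeds it by
\[
3ps^2-s^3-3p^2r>s(s-p)(2p-s)\ge0.\qedhere
\]
\end{proof}

Give the cell $jk$ the \emph{weight} $w_jw_k$. We distinguish three kinds of
cells.
\begin{itemize}
\item The \emph{corner} $00$ has weight $p^2$.
\item The \emph{border cells} $01,02,10,20$ have total weight $2ps$. The
\emph{size} of $j0$ and of $0j$ is $w_j$, so a border cell weighs $p$ times its
size.
\item The \emph{inner cells} $11,12,21,22$ have total weight $s^2$. The inner
cell $jk$ is \emph{attached} to the border cells $j0$ and $0k$.
\end{itemize}
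A \emph{gap} of $A_x$ is a border cell that is not in $A_x$. Let $d_x$ be the
total size of the gaps of $A_x$, and let $a_x$ be the total weight of its inner
cells. Let $c_x=p^2$ if $A_x$ contains the corner, and $c_x=0$ otherwise. With
$e_x=a_x-pd_x$, the weight of $A_x$ is $2ps+c_x+e_x$. Hence
\begin{equation}\label{eq:P}
P(W)=2ps+\sum_{x=0}^2w_x(c_x+e_x).
\end{equation}
Two observations will be used repeatedly.
\begin{itemize}
\item[(a)] If $A_x$ has at least two gaps, then $d_x\ge2r$, and so
$e_x\le\delta$.
\item[(b)] If $A_x$ has at most one gap, then each of its inner cells is attached
to a private border cell of $A_x$. If $A_x$ has no gap, then each is attached to
two.
\end{itemize}
For (b), note that $A_x$ contains both $10$ and $20$, or both $01$ and $02$. In
the first case an inner cell $jk\in A_x$ makes $j0$ private, by~\eqref{rule}. In
the second case it makes $0k$ private.

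The first of our two inequalities bounds several slices together. It is stated
for $g_x=a_x-qd_x$, so that $p$ does not appear in it.

\begin{lemma}\label{lem:sum}
Both $g_0+g_1$ and $g_0+g_1+g_2$ are at most $q^2+r^2$.
\end{lemma}

\begin{proof}
Fix one of the two sums, and consider only the slices that occur in it.

Suppose that one of them, $A_x$, has at least two gaps, so that
$g_x\le a_x-2qr$. Let $A_y$ be another. By~\eqref{rule}, a non-private inner cell
$jk$ of $A_y$ is alone in its row or its column. Send it to $j0$ if it is alone
in its row, and to $0k$ otherwise. This map is an injection into the gaps of
$A_y$, and each cell weighs at most $q$ times the size of its image. So $g_y$ is
at most the weight of the private inner cells of $A_y$. The inner cells of $A_x$
and the private inner cells of the other slices are all distinct. The sum is
therefore at most $s^2-2qr=q^2+r^2$.

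Now suppose that each of the slices has at most one gap. By (b), the inner cells
of each slice are attached to its private border cells. The two inner cells
attached to a border cell of size $t$ have total weight $st$. A border cell is
private in at most one slice, and it is then a gap of $A_0$ or of $A_1$. So the
$a_x$ add up to at most $s(d_0+d_1)$, and the sum is at most
$(s-q)(d_0+d_1)\le 2qr\le q^2+r^2$.
\end{proof}

The second inequality bounds the slice $A_0$ alone. Put $M=\max(p^2,\delta)$, and
let $\sigma$ be the sum of the squared sizes of the private border cells of
$A_0$.

\begin{lemma}\label{lem:one}
$c_0+e_0\le M+\sigma$.
\end{lemma}

\begin{proof}
Call a border cell of $A_0$ \emph{busy} if an inner cell of $A_0$ is attached to
it. We have $w_jw_k\le\frac12w_j^2+\frac12w_k^2$, and two inner cells of the grid
are attached to each border cell. So $a_0$ is at most the sum of the squared
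sizes of the busy cells and the gaps. The gaps contribute at most $pd_0$. Thus
$e_0$ is at most the sum of the squared sizes of the busy cells.

If $j0$ is busy but not private, then by~\eqref{rule} it is alone in column $0$.
Hence $c_0=0$, and the other border cell of that column is a gap. The same
applies to $0k$ and row $0$. So at most two busy cells are not private. If there
is none, then $c_0+e_0\le p^2+\sigma$. If there is one, then
$c_0+e_0\le q^2+\sigma$. If there are two, then $A_0$ has two gaps and
$c_0+e_0\le\delta$ by (a).
\end{proof}

We now combine them. The error term $\sigma$ will be paid for by the gaps that
the private cells of $A_0$ create in the other two slices.

\begin{lemma}\label{lem:main}
If the corner belongs to at most one slice, then $P(W)\le V$.
\end{lemma}

\begin{proof}
Let $n$ be the number of gaps of $A_0$ plus the number of gaps of $A_1$.

\emph{Case 1: $n\ge2$.} Put $\tau=q(d_0+d_1-2r)+rd_2$. Let $t$ run over the sizes
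of the private border cells of $A_0$. These cells are gaps of both $A_1$ and
$A_2$, and every gap has size at least $r$. Since $t^2=q(t-r)+rt$ for
$t\in\{q,r\}$,
\begin{equation}\label{eq:sigma}
\sigma=q\sum(t-r)+r\sum t\le q(d_0+d_1-nr)+rd_2\le\tau.
\end{equation}
Next use $e_x=g_x-(p-q)d_x$, Lemma~\ref{lem:sum}, and the identity
$q^2+r^2=\delta+2r(p-q)$:
\begin{align*}
qe_0+qe_1+re_2
&=(q-r)(g_0+g_1)+r(g_0+g_1+g_2)\\
&\qquad-(p-q)(qd_0+qd_1+rd_2)\\
&\le q\delta-(p-q)\tau.
\end{align*}
The hypothesis on the corner gives $\sum_x w_xc_x\le qp^2+(p-q)c_0$. Substitute
these two bounds in~\eqref{eq:P}, and then apply Lemma~\ref{lem:one}
and~\eqref{eq:sigma}:
\begin{align*}
P(W)&\le 2ps+qp^2+q\delta+(p-q)(c_0+e_0-\tau)\\
&\le 2ps+qp^2+q\delta+(p-q)M=\max(\Psi_2,\Psi_3).
\end{align*}

\emph{Case 2: $n\le1$.} Suppose that one of $A_0,A_1$ has an inner cell. By (b)
it has a private border cell, which is a gap of the other. So it has no gap
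itself, and (b) now gives two gaps of the other, a contradiction. Hence
$e_0,e_1\le0$. One of $A_0,A_1$ has no gap, so $A_2$ has no private border cell.
By (b), either $A_2$ has no inner cell and $e_2\le0$, or it has at least two gaps
and $e_2\le\delta$ by (a). Therefore
\[
P(W)\le 2ps+p^3+r\max(\delta,0)\le\max(\Psi_4,\Psi_2).\qedhere
\]
\end{proof}

\begin{theorem}[van Uem~\cite{TU}]\label{thm:main}
Let $p\ge q\ge r>0$ with $p+q+r=1$, and put $\alpha=\frac{3-\sqrt5}2$. The optimal
winning probability of the three person three color game is
$V=\max(\Psi_2,\Psi_3,\Psi_4)$. Its value is given by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|l|c|}
\hline
Region&Condition&In terms of $p$ and $r$&$V$\\
\hline
A&$\delta\le0$&
$\frac12\le p<1$,\quad $\frac{(1-p)^2}{2p}\le r\le\frac{1-p}2$&$\Psi_4$\\
\hline
B&$0\le\delta\le p^2$&
$\alpha\le p\le\frac12$,\quad $\frac{1-2p}{2p}\le r\le\frac{1-p}2$,\quad or&$\Psi_2$\\
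&&$\frac12\le p<1$,\quad $0<r\le\frac{(1-p)^2}{2p}$&\\
\hline
C&$\delta\ge p^2$&
$\frac13\le p\le\alpha$,\quad $1-2p\le r\le\frac{1-p}2$,\quad or&$\Psi_3$\\
&&$\alpha\le p\le\frac12$,\quad $1-2p\le r\le\frac{1-2p}{2p}$&\\
\hline
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
If some line through $000$ contains at most one element of $W$, renumber the
players so that this line is $\{000,100,200\}$. Then Lemma~\ref{lem:main}
applies. Otherwise $000\notin W$ by Lemma~\ref{lem:line}, so the six other
configurations on these lines all win, and Lemma~\ref{lem:six} applies. In both
cases $P(W)\le V$. The values $\Psi_4,\Psi_2,\Psi_3$ are attained by the three
explicit strategies of Theorem~\ref{thm:strat} below.

By~\eqref{eq:psi}, $\Psi_2-\Psi_4=q\delta$ and
$\Psi_3-\Psi_2=(p-q)(\delta-p^2)$. This gives the second and fourth columns. For
the third, note that $p\ge q\ge r$ means $1-2p\le r\le\frac{1-p}2$, and that
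\[
\delta\le0\iff r\ge\frac{(1-p)^2}{2p},\qquad
\delta\ge p^2\iff r\le\frac{1-2p}{2p}.
\]
The first threshold is at most $\frac{1-p}2$ exactly when $p\ge\frac12$. The
second is at most $\frac{1-p}2$ exactly when $p\ge\alpha$, and is positive
exactly when $p<\frac12$.
\end{proof}

\subsection{Optimal strategies}

The following strategies are those of~\cite{TU}. A column heading lists the two
hats that a player sees, in the order of their wearers. An entry is the color
guessed, a blank is a pass, and $\star$ allows any action.
\begin{center}
\begin{tabular}{|c|c|ccccccccc|}
\hline
Strategy&Player&00&01&02&10&11&12&20&21&22\\
\hline
A&1&0& & & &$\star$&$\star$& &$\star$&$\star$\\
 &2 and 3& &0&0& &0&0& &0&0\\
\hline
B&1&0& & & &1&1& &1&1\\
 &2 and 3& &0&0&1& & & &0&0\\
\hline
C&1, 2 and 3&1& & & &0&0& &0&0\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:strat}
Strategies A, B and C win with probabilities $\Psi_4$, $\Psi_2$ and $\Psi_3$
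respectively. Each is therefore optimal in the region of the same name.
\end{theorem}

\begin{proof}
Let $X$ be the set of border cells, let $X^+=X\cup\{00\}$, and let $Y$ consist of
$01$, $10$ and the four inner cells. Their weights are $2ps$, $2ps+p^2$ and
$s^2+2pq=2ps+\delta$. From the table, the slices $(A_0,A_1,A_2)$ of strategies A,
B and C are
\[
(X^+,X,X),\qquad (X^+,Y,X),\qquad (Y,X^+,X).
\]
Weighting the slices by $p,q,r$ gives the three values in~\eqref{eq:psi}.
\end{proof}

The rest of this section is not needed for Theorem~\ref{thm:main}. It replaces
the computer's lists of optimal losing sets, made in~\cite{TU} at one sample
point of each region, by an analysis of equality.

\begin{theorem}\label{thm:unique}
Let $p>q>r>0$ and $\delta\neq0$. After renumbering the players, every optimal
strategy has the same winning set as one of the strategies A, B, C. If also
$\delta\ne p^2$, the optimal winning set is unique up to renumbering.
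\end{theorem}

\begin{proof}
Let $P(W)=V$. The bound in Lemma~\ref{lem:six} is strict, so after renumbering we
have equality throughout the proof of Lemma~\ref{lem:main}.

In Case 2, equality forces $\delta<0$, $c_0=p^2$ and $e_0=e_1=e_2=0$. An inner
cell of $A_2$ would give $e_2\le\delta<0$. So no slice has an inner cell or a gap,
and the slices are $(X^+,X,X)$.

In Case 1, equality forces
\[
g_0+g_1=q^2+r^2,\qquad g_2=0,\qquad c_0+e_0=M+\sigma,
\]
and the corner lies in $A_0$ or $A_1$. Equality in~\eqref{eq:sigma} shows that
$n=2$ and that every gap of $A_2$ is a private cell of $A_0$. Since
$2qr<q^2+r^2$, the proof of Lemma~\ref{lem:sum} shows that one slice $A_x$ has two
gaps and the other slice $A_y$ has none, where $\{x,y\}=\{0,1\}$. It also shows
that these gaps are $02$ and $20$, and that every inner cell lies in
$A_x\cup A_y$.

By (b), the only possible inner cell of $A_y$ is $22$. If it were present, then
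$02$ and $20$ would be private in $A_y$ and hence gaps of $A_2$. This would give
$y=0$, $\sigma=2r^2$ and $c_0+e_0\le p^2+r^2<M+\sigma$, a contradiction. So $A_y$
has no inner cell, and $A_x\supseteq Y$. The cell $01$ of $A_x$ is not private
and shares a column with $11$, so $00\notin A_x$ by~\eqref{rule}. Thus $A_x=Y$
and $A_y=X^+$. Now $c_0+e_0\le M$, so $\sigma=0$ and $A_2$ has no gap. Then $g_2=0$
gives $A_2=X$. The slices are those of strategy B or C.

Finally, if $\delta\notin\{0,p^2\}$, exactly one of $\Psi_2,\Psi_3,\Psi_4$ equals
$V$.
\end{proof}

\section{The symmetric game}

For $p=q=r=\frac13$ we have $\delta=\frac29$, and Theorem~\ref{thm:main} gives the
known value $\Psi_3=\frac59$ of~\cite{GU,MKR}. Theorem~\ref{thm:unique} does not
apply at this point. Van Uem's computer search~\cite{TU} finds $324$ optimal
losing sets there, and we do not reprove that count.

\begin{thebibliography}{9}

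\bibitem{JB} J. Buhler, Hat tricks, Math. Intelligencer 24 (2002), 44--49.

\bibitem{TE} T. Ebert, Applications of recursive operators to randomness and
complexity, Ph.D. thesis, University of California, Santa Barbara, 1998.

\bibitem{EMV} T. Ebert, W. Merkle, H. Vollmer, On the autoreducibility of random
sequences, SIAM J. Comput. 32 (2003), 1542--1569.

\bibitem{FKM} Z. F\"uredi, B. Keszegh, P. Manuel, Forbidden stars in
multidimensional $0$-$1$ matrices and visibility of lattice points,
arXiv:2608.24278, 2026.

\bibitem{GU} W. Guo, S. Kasala, M. B. Rao, B. Tucker, The hat problem and some
variations, in: Advances in Distribution Theory, Order Statistics, and Inference,
Birkh\"auser, Boston, 2006.

\bibitem{MKR} M. Krzywkowski, A more colorful hat problem, Ann. Univ. Paedagog.
Crac. Stud. Math. 10 (2011), 67--77.

\bibitem{HL} H. W. Lenstra, G. Seroussi, On hats and other covers,
arXiv:cs/0509045, 2005.

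\bibitem{TA} U. Tantipongpipat, A combinatorial approach to Ebert's hat game with
many colors, Electron. J. Combin. 21(4) (2014), Paper 4.33.

\bibitem{TU} T. van Uem, Ebert's asymmetric three person three color Hat Game,
Journal of Experimental Mathematics 1 (2025); arXiv:1612.00276.

\end{thebibliography}
\end{document}
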